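# On the Best Approximation of an Integral by a Sum of Random m-Point Formulas

Claude

*Autonomous unpublished manuscript*

A function on $[0,1]$ is observed at $0$, at $1$, and at the order statistics of $n$ independent uniform random variables. We study all linear estimators of its integral that are sums of formulas in at most $m$ of these points, for fixed $m\ge2$. The points in a formula need not be neighbours, and the weights are arbitrary. For infinitely differentiable integrands, we show that the critical exponent for the root mean squared error is $m+\frac12\lfloor m/2\rfloor$, and that it is attained only for $m=2$ and $m=3$. In particular, no three-point estimator improves on the $n^{7/2}$-rate of Simpson's rule. For $m\ge4$, products of trapezoidal rules and at most one Simpson rule come arbitrarily close to the critical exponent.

**Key words:** Numerical Integration, Order Statistics, Spacings, Lower Bounds.

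**AMS subject classifications:** 62G30, 65C05, 65D30.

## 1. Introduction and Main Results

Let $U_1\le\dots\le U_n$ be the order statistics of a uniform sample from $(0,1)$. Put $U_0=0$, $U_{n+1}=1$ and $D_i=U_i-U_{i-1}$. We want to recover
$$I(f)=\int_0^1f(x)\,dx$$
from the pairs $(U_i,f(U_i))$. Einmahl and van Zuijlen [4] showed that, for smooth $f$, the trapezoidal rule converges at rate $n^2$ and Simpson's rule at rate $n^{7/2}$. In their Remark 2 they mention, without pursuing them, two possible improvements: using $m$-point formulas, and combining trapezoidal rules. We determine how far such improvements can go.

For a set $S$ of indices, write $U_S=(U_i)_{i\in S}$. An *$m$-point estimator* is one of the form
$$Q_nf=\sum_{\substack{S\subset\{0,\dots,n+1\}\\|S|\le m}}\ \sum_{i\in S}w_{n,S,i}(U_S)\,f(U_i),\tag{1}$$
with arbitrary measurable real functions $w_{n,S,i}$. The sets $S$ may overlap and may contain distant indices. The weights may be negative or unbounded and may depend on the ranks. Every linear combination of trapezoidal rules on fixed subsequences of the $U_i$ is a two-point estimator, and Simpson's rule is a three-point estimator.

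Write $\|\cdot\|_p$ for the $L^p$-norm of a random variable, and set
$$\alpha_m=m+\tfrac12\lfloor m/2\rfloor,\qquad f_r(x)=x^{r+1}(1-x).$$
Thus $\alpha_2,\dots,\alpha_7$ are $\frac52,\frac72,5,6,\frac{15}2,\frac{17}2$.

**Theorem 1:** *Let $m\ge2$.*

*(a) There are $c_m>0$ and $n_m$ such that, for $n\ge n_m$, every $m$-point estimator satisfies*
$$\max_{0\le r\le m}\|Q_nf_r-I(f_r)\|_2\ge c_mn^{-\alpha_m}.$$

*(b) For every $d$ there is a sequence of $m$-point estimators with $\|Q_nf-I(f)\|_2=O(n^{-\alpha_m})$ for all polynomials $f$ of degree at most $d$.*

The composite Newton–Cotes rule with $m$ points, corrected for its bias, gives the exponent $m+\frac12$ (Lemma 2). For $m\ge4$ this is smaller than $\alpha_m$, and one does better by multiplying rules. Take the corrected trapezoidal rule
$$T_nf=\sum_{i=1}^{n+1}\frac{D_i}2\big(f(U_{i-1})+f(U_i)\big)-\frac1{2n^2}\left(\frac{f(1)-f(U_n)}{D_{n+1}}-\frac{f(U_1)-f(0)}{D_1}\right),$$
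and let $\pi_0=1,\pi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Then
$$2T_nf-\sum_{k<N}T_n(f\pi_k)\,T_n(\pi_k)$$
is a four-point estimator. If $N$ is a small power of $n$ and $f$ is smooth enough, its exponent is close to $\frac52+\frac52=5$. Our main result shows that repeating this construction yields every rate that is possible at all.

**Theorem 2:** *Let $m\ge2$ and $\beta>0$. There is a sequence of $m$-point estimators with*
$$\|Q_nf-I(f)\|_2=O(n^{-\beta})\quad\text{for every }f\in C^\infty[0,1]\tag{2}$$
*if and only if*
$$\beta<\alpha_m,\qquad\text{or}\qquad\beta=\alpha_m\text{ and }m\le3.$$
*In these cases (2) can be achieved uniformly on the unit ball of $C^K[0,1]$, for some $K=K(m,\beta)$. In all other cases, every sequence violates (2) for some polynomial.*

**Remark 1:** The trapezoidal rule at random points goes back to Yakowitz, Krimmel and Szidarovszky [9]. Stehr and Kiderlen [8] study Newton–Cotes rules on point processes. Other reweightings of a random sample are given by Delyon and Portier [3] and Leluc et al. [6]. These papers analyse particular estimators.

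With unrestricted weights, Krieg, Novak and Sonnleitner [5] obtain a mean error of order $n^{-K-1/2}$ on $C^K[0,1]$, which matches the lower bound of Bakhvalov [1]. That bound reflects limited smoothness and imposes no barrier on $C^\infty$. The barrier here is caused only by the number of points that may interact, and we know of no earlier lower bound for the class (1).

Correcting an estimator so that its error becomes a product of errors is a familiar device; see Robins et al. [7]. Our lower bound is a duality argument, similar in spirit to the method of dual polynomials [2].

**Remark 2:** The lower bound persists for nonlinear formulas. Suppose $Q_nf=\sum_{|S|\le m}\psi_S(U_S,f(U_S))$, where $\psi_S$ is measurable and locally bounded in its second argument. Let $\rho$ be a smooth probability density supported in the unit ball of $V=\operatorname{span}(f_0,\dots,f_m)$. For $g\in V$ put
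$$\tilde Q_ng=-\int_VQ_nf\;\partial_g\rho(f)\,df.$$
The term indexed by $S$ is linear in $g$ and vanishes if $g(U_S)=0$. Hence $\tilde Q_n$ has the form (1) on $V$. Also $I(g)=-\int_V I(f)\,\partial_g\rho(f)\,df$. By Minkowski's inequality and Theorem 1(a), the supremum of $\|Q_nf-I(f)\|_2$ over the unit ball of $V$ is at least a constant times $n^{-\alpha_m}$ for large $n$.

**Remark 3:** Our lower bounds concern the mean squared error; we do not prove them for convergence in probability. For $m\ge4$, the smoothness $K$ that we require grows as $\beta\uparrow\alpha_m$, and we do not determine the best exponent for each fixed $K$.

## 2. Proofs

Throughout, $C$ denotes a constant that does not depend on $n$. We start from a standard fact, also used in [4].

**Lemma 1:** *The vector $(D_1,\dots,D_{n+1})$ is distributed as $(E_1,\dots,E_{n+1})/\Gamma$, where the $E_i$ are independent standard exponential variables and $\Gamma$ is their sum. For each $p<\infty$, uniformly in $i$, we have $\|D_i\|_p=O(n^{-1})$ and $\|U_i-i/(n+1)\|_p=O(n^{-1/2})$.*

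The next two lemmas provide the estimators. We say that $(Q_n)$ has *order $\beta$* if there is a $K$ such that, for every $p<\infty$,
$$\sup_{\|f\|_{C^K}\le1}\|Q_nf-I(f)\|_p=O(n^{-\beta}).$$

**Lemma 2:** *For every $m\ge2$ there is a sequence of $m$-point estimators of order $m+\frac12$.*

**Proof:** This is the calculation of [4] with an end correction. All $O$-terms are meant in $L^p$, uniformly for $\|f\|_{C^{m+1}}\le1$.

Group the spacings into consecutive panels of $m-1$ spacings. On each panel, integrate the polynomial that interpolates $f$ at its $m$ nodes. On any leftover spacings, integrate the interpolant at the last $m$ nodes; the error there is $O(n^{-m-1})$.

On panel $b$, the integral minus the rule equals $\int\omega_b(x)f^{(m)}(\eta_b(x))\,dx/m!$. Here $\omega_b$ is the monic node polynomial and $\eta_b(x)$ lies in the panel. By Lemma 1, replacing $\eta_b(x)$ by $t_b=b(m-1)/(n+1)$ changes the total error by $O(n^{-m-1/2})$.

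The integral of $\omega_b$ over the panel is a homogeneous polynomial $P$ of degree $m+1$ in its spacings. Let $q=\mathbb EP(E_1,\dots,E_{m-1})$. Apply Lemma 1, the Marcinkiewicz–Zygmund inequality, and $(n/\Gamma)^{m+1}=1+O(n^{-1/2})$. The total error is then
$$\frac{q\,n^{-m}}{m!\,(m-1)}\big(f^{(m-1)}(1)-f^{(m-1)}(0)\big)+O(n^{-m-1/2}).$$
The divided difference at the first $m$ nodes equals $f^{(m-1)}(0)/(m-1)!+O(n^{-1})$, and similarly at the right end. Adding
$$\frac{q\,n^{-m}}{m(m-1)}\big(f[U_{n+2-m},\dots,U_{n+1}]-f[U_0,\dots,U_{m-1}]\big)$$
to the rule therefore gives the result. $\square$

For $m=2$ we have $q=-1$ and obtain $T_n$. For $m=3$ we have $q=0$ and obtain, for odd $n$, the Simpson estimator of [4].

**Lemma 3:** *Let $Q_n'$ and $Q_n''$ be $m'$-point and $m''$-point estimators, with errors $R'=Q_n'-I$ and $R''=Q_n''-I$. Let $\Pi_N$ be the orthogonal projection onto the polynomials of degree less than $N$. Then*
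$$Q_nf=Q_n'f+Q_n''f-\sum_{k<N}Q_n'(f\pi_k)\,Q_n''(\pi_k)$$
*is an $(m'+m'')$-point estimator, and*
$$Q_nf-I(f)=R''(f-\Pi_Nf)-\sum_{k<N}R'(f\pi_k)\,R''(\pi_k).\tag{3}$$
*If the two sequences have orders $\beta',\beta''>0$ and $\beta<\beta'+\beta''$, then $(Q_n)$ has order $\beta$ for $N=\lceil n^\delta\rceil$ with $\delta>0$ small enough.*

**Proof:** A product of terms indexed by $S'$ and $S''$ involves only $U_{S'\cup S''}$, which proves the first claim. For (3), substitute $Q_n'=I+R'$ and $Q_n''=I+R''$, and note that $I(\pi_k)=0$ for $k\ge1$.

Choose a $K$ that serves both sequences. Markov's inequality for polynomials gives $\|\pi_k\|_{C^K}\le C(k+1)^{2K+1}$. By Hölder's inequality, the sum in (3) has $L^p$-norm at most $CN^{4K+3}n^{-\beta'-\beta''}\|f\|_{C^K}$. Choose $\delta$ with $(4K+3)\delta\le\beta'+\beta''-\beta$.

Integration by parts with Legendre's differential equation gives $|I(f\pi_k)|\le Ck^{-2j}\|f\|_{C^{2j}}$ for $k\ge1$. For large $j$, it follows that
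$$\|f-\Pi_Nf\|_{C^K}\le CN^{2K+2-2j}\|f\|_{C^{2j}}\le Cn^{-\beta'}\|f\|_{C^{2j}}.$$
This controls the first term in (3). $\square$

For the lower bounds we shall express a nonzero constant through the errors of $Q_n$ at slightly shifted samples. Differences of order $m$ with step $1/n$ cost a factor $n^m$. They are summed over $m$ indices. Every other sum telescopes, and each of the remaining $\lfloor m/2\rfloor$ sums costs $n^{1/2}$. The shifts must preserve the ordering of the sample, and the following notation keeps track of this.

Fix $m$, and put $L=2^m$, $h=1/n$ and $[\nu]=\{1,\dots,\nu\}$. For $n>L$ let
$$A=\{u:0<u_1<\dots<u_n<1-Lh\}.$$
With $U=(U_1,\dots,U_n)$, we have $\mathbb P(U\in A)=(1-L/n)^n\to e^{-L}$. We write $1_A$ for the indicator of this event.

Given commuting variables $u_1,\dots,u_\nu,\tau_1,\dots,\tau_\nu$, set
$$s_i=\tau_i\tau_{i+1}\cdots\tau_\nu,\qquad s_{\nu+1}=1,\qquad\Delta_i=s_i-s_{i+1}=s_{i+1}(\tau_i-1).$$
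Let $\mathcal A_\nu$ be the space of polynomials in $u$ and $s$ of degree at most $L$ in $s$. Equivalently, it is spanned by the terms $g(u)\tau^z$, with $g$ a polynomial and $z$ an integer vector satisfying $0\le z_1\le\dots\le z_\nu\le L$. Such a term acts on functions by
$$(g\tau^z\varphi)(u)=g(u)\,\varphi(u+hz).$$
The coefficient $g$ is always evaluated at the unshifted point.

A family $G=(G_0,\dots,G_m)$ with $G_k\in\mathcal A_k$ is *consistent* if, for all $j\le k$, setting $\tau_j=1$ in $G_k$ gives $G_{k-1}$ in the remaining variables. In particular, $u_j$ disappears. For a function
$$\Phi(u)=\sum_{S\subset[n],\,|S|\le m}\varphi_S(u_S)\tag{4}$$
we define, on $A$,
$$G\Phi=\sum_S(G_{|S|}\varphi_S)(u_S).$$

We use the following examples. Take $0\le k\le m$, a function $g$ of $k$ variables, and $b\in\mathbb N_0^k$ with $k+|b|\le L$. For $T=\{i_1<\dots<i_k\}$ and $i_0=0$, let
$$W_T=\prod_{j\text{ even}}s_{i_j}^{b_j}\prod_{j\text{ odd}}s_{i_{j-1}+1}^{b_j}.$$
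This monomial depends only on $i_2,i_4,\dots$. Define
$$H_\nu=\sum_{T\subset[\nu],\,|T|=k}g(u_T)\,W_T\prod_{i\in T}\Delta_i.\tag{5}$$
For polynomial $g$, we call $H=(H_0,\dots,H_m)$ an *elementary family of level $k$*.

**Lemma 4:** *An elementary family is consistent, and $H\Phi=H_n\Phi$ for every $\Phi$ as in (4). Every consistent family is a finite sum of elementary families.*

**Proof:** Setting $\tau_i=1$ in (5) removes the terms with $i\in T$. It turns the other terms into those of $H_{\nu-1}$ in the remaining variables. This proves consistency. Since $\tau_i$ acts as the identity on $\varphi_S$ when $i\notin S$, it also gives $H_n\varphi_S=H_{|S|}\varphi_S$.

Let $G\ne0$ be consistent, and let $k$ be minimal with $G_k\ne0$. Then $G_k$ vanishes when $s_j=s_{j+1}$, for each $j\le k$. It is therefore divisible by the product of these distinct linear factors:
$$G_k=\Delta_1\cdots\Delta_k\sum_{|b|\le L-k}g_b(u)s^b.$$
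The elementary family with data $(k,g_b,b)$ has $H_\nu=0$ for $\nu<k$ and $H_k=g_bs^b\Delta_1\cdots\Delta_k$. Subtracting these families from $G$ removes $G_k$. Repeat with the next level. $\square$

**Lemma 5:** *Let $H_n$ be given by (5), with $g\in C^k([0,1]^k)$, and put $\ell=\lfloor k/2\rfloor$. Let $\lambda\ge1$, and suppose $|\partial^ag|\le\lambda^{|a|}$ for all $a\in\{0,1\}^k$. If $\lambda>1$, suppose also that $k\ge2$ and that $g(u)=0$ when $u_k-u_1>1/\lambda$. Then, for $n\ge n_0(m,\lambda)$ and every square integrable $R(U)$,*
$$\big|\mathbb E[1_A(H_nR)(U)]\big|\le C_m\,n^{\ell/2}\lambda^{(1-\ell)/2}\,\|R(U)\|_2,$$
*where $C_m$ depends only on $m$.*

**Proof:** Put $i_{k+1}=n+1$ and fix $e(T)=(i_2,i_4,\dots)$. The indices $i_j$ with $j$ odd then range independently over $i_{j-1}<i_j<i_{j+1}$. Summation by parts in each of them gives
$$H_n=\sum_T\gamma_T(u)B_T,\qquad B_T=W_T\prod_{j\text{ even}}\Delta_{i_j}\prod_{j\text{ odd}}(s_{i_j}-s_{i_{j+1}}).$$
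Here $\gamma_T$ is the mixed backward difference of $g(u_T)$ in the indices $i_j$ with
$$j\in J(T)=\{j\text{ odd}:i_j>i_{j-1}+1\}.$$
Thus $|\gamma_T(U)|\le\prod_{j\in J(T)}\lambda D_{i_j}$, and Lemma 1 yields
$$a_T:=\|\gamma_T(U)\|_2\le C(\lambda/n)^{|J(T)|}.$$

If $\lambda>1$, then $\gamma_T(U)=0$ unless $U_{i_k-1}-U_{i_1}\le1/\lambda$. When $i_k-i_1>3n/\lambda$, this event has exponentially small probability, by the binomial tail bound. Such sets $T$ contribute $o(1)$ to $\sum a_T$.

Among the other sets $T$, there are at most $Cn^\ell\lambda^{1-\ell}$ values of $e(T)$. Given $e(T)$, each remaining index either equals $i_{j-1}+1$ or takes one of at most $Cn/\lambda$ other values. The same counts hold for $\lambda=1$. Hence, for large $n$,
$$\max_e\sum_{T:\,e(T)=e}a_T\le C,\qquad\sum_Ta_T\le Cn^\ell\lambda^{1-\ell},\tag{6}$$
with $C$ depending only on $m$.

Expand $B_T$ as a sum of $2^k$ terms $\pm\tau^z$. The density of $U$ is constant on the ordered simplex, and $A+hz$ lies in that simplex. A change of variables therefore gives
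$$\mathbb E[1_A\gamma_TB_TR]=\mathbb E[F_TR],\qquad F_T=\sum_z\pm\gamma_T(U-hz)\,1\{U-hz\in A\},$$
and $\|F_T\|_2\le2^ka_T$. With $z_0=0$ and $z_{n+1}=L$,
$$1\{U-hz\in A\}=\prod_{i=1}^{n+1}1\{D_i>h(z_i-z_{i-1})\}.$$
The increments of $z$ vanish outside $T\cup(T+1)\cup\{1,n+1\}$. So $F_T$ depends only on the $U_i$ with $i$ in the set $\bar T$ of indices within distance one of $T\cup\{1,n\}$.

For even $j$, the polynomial $B_T$ contains the factor $\tau_{i_j}-1$. Consequently $\mathbb E[F_TR]=0$ whenever $R$ does not depend on $U_{i_j}$. Taking $R=F_{T'}$ shows that $\mathbb E[F_TF_{T'}]=0$ unless all entries of $e(T)$ belong to $\bar T'$. For given $T'$, this leaves a bounded number of values of $e(T)$. By (6),
$$\Big\|\sum_TF_T\Big\|_2^2\le C\sum_{T'}a_{T'}\,\max_e\sum_{T:\,e(T)=e}a_T\le Cn^\ell\lambda^{1-\ell}.$$
The Cauchy–Schwarz inequality finishes the proof. $\square$

Lemmas 4 and 5, with $\lambda=1$, show that every fixed consistent family satisfies
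$$\big|\mathbb E[1_A\,G\Phi(U)]\big|\le C_G\,n^{\lfloor m/2\rfloor/2}\,\|\Phi(U)\|_2\tag{7}$$
for large $n$. No integrability of the individual terms $\varphi_S$ is needed.

Now let $Q_n$ be an $m$-point estimator, and regard $R_r=Q_nf_r-I(f_r)$ as a function of $u$. It has the form (4).

**Lemma 6:** *Let $\Psi$ be a symmetric polynomial in $m$ variables. There are finitely many consistent families $G^{r,t}$, indexed by $0\le r\le d$ and $t\ge0$ and independent of $n$ and $Q_n$, such that on $A$*
$$\sum_{r,t}h^t\,G^{r,t}R_r=-h^m\int_0^1x(1-x)\Psi(x,\dots,x)\,dx.\tag{8}$$
*If $\Psi=1$, we may take $d=m$. For every $\Psi$, we have $G^{r,0}=0$ for $r>m$. For $r\le m$, the family $G^{r,0}$ is a sum of elementary families of level $m$ with coefficients $g=\Psi g_{r,b}$, where the polynomials $g_{r,b}$ do not depend on $\Psi$.*

**Proof:** We first construct a consistent family that separates the nodes. In $k$ variables, let
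$$M_k=\prod_{\emptyset\ne J\subset[m]}\Big(1+\sum_{j\in J\cap[k]}\Delta_j\Big).$$
This is a fixed symmetric polynomial evaluated at $(\Delta_1,\dots,\Delta_k,0,\dots,0)$. Setting $\tau_j=1$ makes $\Delta_j$ zero and turns the other $\Delta_i$ into those of the remaining variables. So $(M_k)$ is consistent, with $M_0=1$.

The factor belonging to $J=\{j,\dots,k\}$ is $s_j$. Hence $s_1\cdots s_k$ divides $M_k$, and
$$M_k=\sum_zc_k(z)\tau^z,\qquad\text{with }1\le z_1<\dots<z_k\le L-1.$$

For real $x$, write $v=u+hz$ and $\theta_j=(v_j+h-x)/h$, and define
$$G_k(x)=\sum_zc_k(z)\tau^z\sum_{T\subset[k]}\Psi(v_T,x,\dots,x)\prod_{j\in T}\theta_j(\tau_j-1).\tag{9}$$
The argument $x$ is repeated $m-|T|$ times. Since each $z$ is strictly increasing, $G_k(x)\in\mathcal A_k$. Setting $\tau_j=1$ removes the terms with $j\in T$, and summing $c_k(z)$ over $z_j$ gives $c_{k-1}$. Thus $G(x)$ is consistent for all $x$ and all $h\ne0$. It follows that the coefficients in the polynomial expansion
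$$h^mG(x)=\sum_{r,t}x^rh^tG^{r,t}$$
are consistent too.

The key property of (9) is this:
$$\text{the coefficient of }\tau^y\text{ in }G_k(x)\text{ vanishes at }x=u_j+hy_j,\text{ for every }j\le k.\tag{10}$$
To see it, fix $z$ and $j$, and pair each $T\not\ni j$ with $T\cup\{j\}$. By the symmetry of $\Psi$, the pair contains the factor
$$\Psi(v_T,x,\dots,x)+\theta_j\Psi(v_T,v_j,x,\dots,x)(\tau_j-1).$$
The coefficient of $\tau_j$ in this factor vanishes at $x=v_j+h$, where $\theta_j=0$. Its constant term vanishes at $x=v_j$, where $\theta_j=1$. This proves (10).

Since $f_r(0)=f_r(1)=0$, the function $Q_nf_r$ is a sum of terms $w(u_S)f_r(u_i)$, with $i\in S\subset[n]$ and $|S|\le m$. The weights do not depend on $r$, and $f_r(x)=x^rf_0(x)$. The contribution of one such term to $\sum_{r,t}h^tG^{r,t}(Q_nf_r)$ is therefore
$$h^m\sum_yw(u_S+hy)\,f_0(u_i+hy_i)\,\big[\text{coefficient of }\tau^y\text{ in }G_{|S|}(x)\big]_{x=u_i+hy_i}.$$
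This is zero by (10). On constants, $G(x)$ acts as multiplication by $G_0(x)=\Psi(x,\dots,x)$. Subtracting the constants $I(f_r)$ gives (8).

Finally, a term with $t=0$ requires $|T|=m$ in (9). So $G_k^{r,0}=0$ for $k<m$, and
$$\sum_rx^rG_m^{r,0}=\Psi(u)\prod_{j=1}^m(u_j-x)\cdot\frac{M_m}{s_2\cdots s_m}\,\Delta_1\cdots\Delta_m.$$
The fraction is a polynomial in $s$, which gives the assertions about $G^{r,0}$. If $\Psi=1$, then (9) has degree at most $m$ in $x$. $\square$

**Proof of Theorem 1:** For (a), take $\Psi=1$ in (8). Multiply by $1_A$, take expectations and use (7). For large $n$ this gives
$$\tfrac16\,\mathbb P(U\in A)\,n^{-m}\le Cn^{\lfloor m/2\rfloor/2}\max_{r\le m}\|R_r\|_2,$$
where $C$ depends only on $m$. Since $\mathbb P(U\in A)\to e^{-L}$, part (a) follows.

We prove (b) by induction on $m$, for all $d$ and in every $L^p$ with $p<\infty$. Lemma 2 covers $m=2,3$. For $m\ge4$, let $Q_n'$ be an $(m-2)$-point estimator that works for degree $2d$. Apply Lemma 3 with $Q_n''=T_n$ and $N=d+1$. The first term in (3) vanishes. By Hölder's inequality, the second is $O(n^{-\alpha_{m-2}-5/2})=O(n^{-\alpha_m})$. $\square$

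**Proof of Theorem 2:** Lemma 2 gives order $\alpha_m$ for $m=2,3$. Since $\alpha_m=\alpha_{m-2}+\frac52$, Lemma 3 and induction give every order below $\alpha_m$ for $m\ge4$. If $\beta>\alpha_m$, Theorem 1(a) shows that (2) fails for one of $f_0,\dots,f_m$.

It remains to treat $m\ge4$ and $\beta=\alpha_m$. Suppose that (2) holds for every polynomial. Then
$$\kappa_r=\limsup_{n\to\infty}n^{\alpha_m}\|R_r\|_2<\infty\qquad\text{for every }r.$$
Choose a smooth function $\chi$, supported in $[-1,1]$, with $\chi(0)=1$. For $\lambda\ge4$ put
$$\Psi_\lambda(u)=\prod_{i\ne j}\chi\big(\lambda(u_i-u_j)\big).$$
This function is symmetric, equals $1$ on the diagonal, and vanishes when $u_m-u_1>1/\lambda$. Its derivatives satisfy $|\partial^a\Psi_\lambda|\le C\lambda^{|a|}$ for $|a|\le m$.

Choose a symmetric polynomial $\Psi$ whose derivatives of order at most $m$ differ from those of $\Psi_\lambda$ by at most $\lambda^{-1/2}$ on $[0,1]^m$. The integral in (8) is then at least $\frac1{12}$.

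Put $\ell=\lfloor m/2\rfloor\ge2$. Split each coefficient occurring in $G^{r,0}$ as
$$\Psi g_{r,b}=\Psi_\lambda g_{r,b}+(\Psi-\Psi_\lambda)g_{r,b}.$$
After rescaling, Lemma 5 applies to the first part with parameter $\lambda$, and to the second with parameter $1$. Since $\lambda^{(1-\ell)/2}\le\lambda^{-1/2}$, we obtain for large $n$
$$\big|\mathbb E[1_A\,G^{r,0}R_r]\big|\le C\lambda^{-1/2}n^{\ell/2}\|R_r\|_2,$$
with $C$ independent of $\lambda$.

Now multiply (8) by $n^m1_A$ and take expectations. By (7), the terms with $t\ge1$ contribute at most
$$C_\Psi\,n^{\alpha_m-1}\max_{r\le d}\|R_r\|_2,$$
which tends to zero because all the $\kappa_r$ are finite. Letting $n\to\infty$ gives
$$\frac{e^{-L}}{12}\le C\lambda^{-1/2}\max_{r\le m}\kappa_r.$$
This is false for large $\lambda$, so (2) fails for some polynomial. $\square$
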